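# Generic Recovery of Hidden Loadings From One Entry per Row With Covariate Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $n_1\times n_2$ matrix $A_0=X\beta_0+B_0$, with $B_0$ of rank $r\ge2$, when each row reveals a single noisy entry. The rows are iid, entries are missing at random, and each column has its own unknown noise law. The covariate is categorical with $m+1$ levels and unrestricted mean effects. It may change the law of the hidden factors, but not their mean or the noise.

Although no two columns are ever observed together, we prove that the row space of $B_0$ is identified once there are enough columns, for every rank and even for a binary covariate. This holds for generic loadings and factor cumulants, which excludes Gaussian factors. We determine the required number of columns within a factor of two, and exactly when $r\ge5$ and $m\ge r+4$.

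For fixed $r$ and $m$, uniform sampling, noise level $\sigma\ge1$ and a uniformly nondegenerate class, consistent recovery from $N$ entries as $n_2\to\infty$ is possible if and only if $N/(n_2\sigma^{2k})\to\infty$, where $k=\max\{3,2+\lfloor r/m\rfloor\}$. If the covariate is withheld, recovery over this class is impossible from one entry per row, and requires at least order $\sqrt{n_1n_2}$ entries under Bernoulli sampling.

**Keywords:** Cumulants; Identifiability; Matrix completion; Missing data; Statistical matching.

## 1. Introduction

Matrix completion learns how columns are related by seeing them together in the same rows. This remains true for methods that recover only the row space. Cao, Liang, and Valiant (2023) showed that two entries per row suffice for that purpose, and Zhang et al. (2026) treated related ultra-sparse designs. Under independent sampling of a tall matrix, the need for pairs leads to a sample size of order $\sqrt{n_1n_2}$ (Stephan and Zhu 2024).

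Some data contain no pairs. A subject receives one of many treatments, or separate surveys measure different variables on different people. In general, the association between such variables given the covariates is unidentified (Rubin 1986). Factor models can restore identification when the samples share measurements of the factors (Carneiro, Hansen, and Heckman 2003; Ahfock, Pyne, and McLachlan 2021), which again supplies pairs.

Mao, Chen, and Wong (2019) asked what row covariates contribute to matrix completion. They proposed the model $A_0=X\beta_0+B_0$, with $\beta_0$ unrestricted and $B_0$ a low-rank matrix orthogonal to $X$. Under uniform sampling, their error bounds with and without covariates have the same order. Ma et al. (2025) developed inference for such models. Larger gains are known when covariates explain the factors or a large part of the matrix (Xu, Jin, and Zhou 2013; Agarwal, Choi, and Yuan 2026). This leaves open whether covariates can substantially help with the part they do not explain.

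We show that they can replace joint observation altogether. Suppose two groups have different factor distributions but the same noise distributions. In rank one, the difference between their variances in column $j$ is proportional to $v_j^2$, where $v_j$ is the loading. The difference between their third cumulants is proportional to $v_j^3$, so the ratio recovers the loadings up to scale. In higher rank, these differences are values of unknown polynomials at unknown points. Our main task is to recover both.

For iid rows, a categorical covariate that does not affect the noise, and missingness at random, we obtain three results.

1. **Identification.** For generic parameters, one entry per row identifies the hidden row space when the number of columns is at least $2L(r,m)$, where $L$ is explicit. Generic identification fails below $L(r,m)$.
2. **Sample complexity.** For fixed $r$ and $m$, uniform sampling and a nondegenerate class, the sample size needed is of order $n_2\sigma^{2k}$, with $k=\max\{3,2+\lfloor r/m\rfloor\}$. At bounded noise, the minimax squared error is of order $\min(1,n_2/N)$. Without the covariate, no number of single-entry rows suffices.
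3. **Computation.** If the covariate varies the second and third cumulants in all directions, a noniterative spectral estimator has cost and sample complexity polynomial in the dimensions and condition numbers.

The closest uniqueness result we know is that of Basu and Bresler (2000), who used moments to recover the unknown angles of projections of a planar image. Here the dimension is arbitrary, and each projection also has an unknown scale and an unknown convolution kernel. Using changes in variance for identification is familiar from Rigobon (2003), where the outcomes are observed jointly. The principle that the first identifying moment determines the noise exponent appears in Bandeira et al. (2023). To our knowledge, the thresholds and the recovery results below are new.

Section 2 gives the model, and Section 3 treats identification and estimation. Section 4 gives convergence rates. Section 5 gives lower bounds and measures the benefit of the covariate. Section 6 concludes, and the proofs are in the Appendix.

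## 2. Model

Row $i$ has an observed covariate $x_i\in\{0,\dots,m\}$, where $m\ge1$, and

$$
Y_{ij}=\beta_{x_ij}+u_i^\top v_j+\epsilon_{ij},\qquad i\le n_1,\quad j\le n_2. \tag{1}
$$

Here $u_i,v_j\in\mathbb R^r$, with $r\ge2$ known and $n_2>r$. We observe $Y_{ij}$ when $\omega_{ij}=1$. With dummy-coded $X$, the signal is $A_0=X\beta_0+UV^\top$. Our target is the column space $\mathcal C(V)$, which is the row space of $B_0=UV^\top$ when $U$ has rank $r$.

**C1.** The rows $(x_i,u_i,\epsilon_{i\cdot},\omega_{i\cdot})$ are iid. Given $x_i=l$, the factor $u_i$ has law $G_l$. The errors $\epsilon_{ij}$ have laws $F_j$, and are independent of one another and of $(x_i,u_i)$. All $G_l$ and $F_j$ are unknown, with mean zero and finite moments.

**C2.** Given $x_i$, the vector $\omega_{i\cdot}$ is independent of $(u_i,\epsilon_{i\cdot})$. The unknown probabilities $\theta_{lj}=\mathrm P(x_i=l,\omega_{ij}=1)$ are positive.

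The condition $\mathrm E(u_i\mid x_i)=0$ is the population form of the orthogonality in Mao, Chen, and Wong (2019). Centering $U$ within each level makes the orthogonality exact and leaves $V$ unchanged.

Let $P_{lj}$ be the law of $Y_{ij}$ given $x_i=l$, which we call a *cell law*. If each row has exactly one observed entry, the distribution of the data determines the $\theta_{lj}$ and $P_{lj}$, and nothing more. The cell means equal $\beta_{lj}$ and carry no information on $V$.

Let $\mathcal H_k$ be the space of forms, or homogeneous polynomials, of degree $k$ in $r$ variables. Its dimension is

$$
D_k=\binom{r+k-1}{k}.
$$

Write $\kappa_k$ for the $k$th cumulant. For $1\le l\le m$ and $k\ge2$, define the *contrast* $f_{lk}\in\mathcal H_k$ by

$$
f_{lk}(w)=\kappa_k(u^\top w\mid x=l)-\kappa_k(u^\top w\mid x=0).
$$

Cumulants add over independent summands, so the noise cancels:

$$
z_{j,lk}:=\kappa_k(P_{lj})-\kappa_k(P_{0j})=f_{lk}(v_j). \tag{2}
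$$

Every finite array of real forms arises as the contrasts of some model; see Appendix A.3.

## 3. Identification and Estimation

### 3.1. The Number of Columns Required

A model is *identified* if every model satisfying (1) and C1 with the same cell laws has the same $\mathcal C(V)$. The competing model is otherwise arbitrary, and its loading matrix may have rank below $r$.

We say that *generic identification holds* if there is a nonzero polynomial, in $V$ and the coefficients of finitely many contrasts, such that every model at which it does not vanish is identified. Define

$$
L=L(r,m)=\min\Big\{p\in\mathbb N:\ p>D_3,\quad m\sum_{k\ge2}(p-D_k)_+\ge r(p-r)\Big\}. \tag{3}
$$

A contrast of order $k$ places $(p-D_k)_+$ restrictions on $p$ columns, while the row space has $r(p-r)$ parameters. Thus (3) is an analogue of the Ledermann (1937) bound of factor analysis. The requirement $p>D_3$ is needed to determine signs.

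**Theorem 1.** Assume C1–C2, with one observed entry per row.

(a) Generic identification holds if $n_2\ge2L$.

(b) It fails if $r<n_2<L$.

(c) If $r\ge5$ and $m\ge r+4$, it holds if and only if $n_2>\binom{r+2}{3}$.

(d) If $m=1$, it holds for $n_2\ge\binom{2r+2}{r}$. Moreover, $L(r,1)/\binom{2r+2}{r}\to1$ as $r\to\infty$.

A binary covariate therefore needs about $4^{r+1}/\sqrt{\pi r}$ columns, whereas $r+5$ levels need about $r^3/6$. Part (b) is proved by constructing models whose entire cell laws agree, so it applies to every method.

**Corollary 1.** Whenever generic identification holds, the following are also generically identified from one entry per row.

(a) The least squares completion rule
$$
y_S\mapsto\beta_l+V(V_S^\top V_S)^{-1}V_S^\top(y_S-\beta_{l,S}),
$$
for each level $l$ and each set $S$ of at least $r$ columns. This rule is exact for a noiseless row.

(b) The full matrix $\mathrm{Cov}(Y_{i\cdot}\mid x_i=l)$, within the submodel where all $F_j$ have the same unknown variance.

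### 3.2. An Estimator Using the Fewest Moments

Put

$$
k_1=\max\{3,\,2+\lfloor r/m\rfloor\},\qquad p_0=(r+1)D_{k_1}.
$$

Let $z_j$ collect the quantities (2) for $2\le k\le k_1$.

**Proposition 1.** There are a real polynomial $\gamma$ and a matrix $\Gamma$ of real polynomials, depending only on $(r,m)$, with the following property. If $V$ has $p_0+1$ rows and its first $r$ rows form the identity, then

$$
\gamma(z_1,\dots,z_{p_0+1})\,V=\Gamma(z_1,\dots,z_{p_0+1}). \tag{4}
$$

The scalar factor on the left is not identically zero as a polynomial in $(f,V)$.

Estimate (2) by the cumulants of the empirical cell distributions, using zero for empty cells. For $j>p_0$, set $z^{(j)}=(z_1,\dots,z_{p_0},z_j)$. Estimate $v_j$ by the last row of $\Gamma(\hat z^{(j)})/\gamma(\hat z^{(j)})$, and estimate the first $p_0$ loadings from the same matrix with $j=p_0+1$.

Use zero if the denominator vanishes, and project each estimate onto the ball of radius $M$, a given bound on the loadings. Call the result $\hat V$. For fixed $(r,m)$, its cost is linear in the number of observations and columns.

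### 3.3. A Spectral Estimator

The polynomials in (4) can be very large. A richer covariate permits an explicit alternative.

Let $\hat Z_k=(\hat z_{j,lk})\in\mathbb R^{n_2\times m}$ for $k=2,3$. Let $\hat P$ project onto the leading $D_3$ left singular vectors of $\hat Z_3$. Let $\hat t_j$ be the larger of $M^{-4}$ and the norm of row $j$ of $\hat Z_2$, where $M$ is the constant in C4 below. With $\circ$ denoting the Hadamard product, set

$$
\hat S=\mathrm{diag}(\hat t)^{-1}\hat Z_2,\qquad \hat H=(\hat S\hat S^\top)\circ\hat P.
$$

If $\hat E$ contains the leading $r$ eigenvectors of $\hat H$, the estimator is

$$
\hat V^{\rm SP}=\mathrm{diag}(\hat t)^{-1}\hat E. \tag{5}
$$

It looks for vectors whose entrywise product with every quadratic form in the loadings is a cubic form in the loadings. This division of one space of vectors by another is familiar in coding theory (Couvreur, Márquez-Corbella, and Pellikaan 2017). Neither estimator fits a model for the observation probabilities.

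## 4. Convergence Rates

We use the basis-free loss

$$
d^2(\hat V,V)=n_2^{-1}\min_{T\in\mathbb R^{r\times r}}\|\hat VT-V\|_F^2 .
$$

Let $\nu=n_1\min_{l,j}\theta_{lj}$ be the smallest expected cell count. Write $|\cdot|$ for the Euclidean norm, and $\|g\|$ for the Euclidean norm of the monomial coefficients of a form $g$. Each estimator has its own regularity condition.

**C3.** We have $n_2>p_0$ and $\sigma\ge1$. The first $r$ rows of $V$ form the identity, all $|v_j|\le M$, and $|\gamma(z^{(j)})|\ge1/M$ for $j>p_0$. For all $l$ and $j$,
$$
\mathrm E(|u|^{2k_1}\mid x=l)\le M^{2k_1},\qquad \mathrm E\,\epsilon_{ij}^{2k_1}\le(M\sigma)^{2k_1}.
$$

**C4.** For some $M\ge\max(r,m)$:

(a) $1/M\le|v_j|\le1$, $\mathrm E(|u|^6\mid x=l)\le M^6$ and $\mathrm E\,\epsilon_{ij}^6\le M^6$ for all $l,j$;

(b) for $k=2,3$, every $g\in\mathcal H_k$ equals $\sum_l\alpha_lf_{lk}$ for some $\alpha$ with $|\alpha|\le M\|g\|$;

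(c) $\|g\|^2\le M^2n_2^{-1}\sum_jg(v_j)^2$ for every $g\in\mathcal H_5$.

Condition C3 is a quantitative form of genericity. For fixed $n_2>p_0$, a generic model satisfies it for some $M$ after a change of basis. Condition C4(b) requires $m\ge D_3$, and C4(c) requires the loadings to be spread out.

**Theorem 2.** Under C1–C3,
$$
\mathrm E\,d^2(\hat V,V)\le\max_j\mathrm E|\hat v_j-v_j|^2\le C\min\{1,\sigma^{2k_1}/\nu\},
$$
where $C$ depends only on $(r,m,M)$.

**Theorem 3.** Under C1, C2 and C4,
$$
\mathrm E\,d^2(\hat V^{\rm SP},V)\le M^{C}/\nu,
$$
where $C$ is an absolute constant.

Both bounds use only the cell counts. They hold whether or not any two columns are observed together.

## 5. Benefit of the Covariate

Let $x_i$ be uniform on its levels, and let the sampling be independent of $x_i$. In the *single-entry design*, each row reveals one uniformly chosen column. In the *Bernoulli design*, entries are revealed independently with a common probability.

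In both designs, $\nu=N/\{(m+1)n_2\}$, where $N$ is the expected number of observed entries. Let $\mathcal R$ be the minimax value of $\mathrm E\,d^2$ over the models satisfying C1 and C3. Put

$$
k_0=1+\lceil r/m\rceil\in\{k_1-1,\,k_1\}.
$$

Throughout this section, $M$ and $n_2$ exceed constants depending only on $(r,m)$.

**Theorem 4.** In the single-entry design, there are $c,C>0$ depending only on $(r,m)$ such that

$$
\mathcal R\ge c\min\Big\{1,\frac{\sigma^{2k_0}n_2}{N}\Big\}
\qquad\text{and}\qquad
\mathcal R\ge c\exp\Big(-\frac{CN}{n_2\sigma^{2k_1}}\Big)-\frac{C}{n_2}.
$$

Combining Theorems 2 and 4 gives the following.

**Corollary 2.** Fix $(r,m,M)$ and consider the single-entry design.

(a) As $n_2\to\infty$, $\mathcal R\to0$ if and only if $N/(n_2\sigma^{2k_1})\to\infty$.

(b) If $\sigma$ is bounded, then $\mathcal R\asymp\min(1,n_2/N)$.

(c) If $m<r$ and $m$ does not divide $r$, then $\mathcal R\asymp\min(1,\sigma^{2k_1}n_2/N)$ uniformly in $\sigma\ge1$.

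The number of covariate levels thus determines the noise exponent. It is $2r+4$ for a binary covariate and falls to $6$ once $m>r/2$.

Now let $\mathcal R^{\rm no}$ be the minimax risk over the same class when the $x_i$ are withheld.

**Theorem 5.** There is $c=c(r,m)>0$ such that $\mathcal R^{\rm no}\ge c$ in the single-entry design for every $N$, and in the Bernoulli design whenever $N\le\sqrt{n_1n_2}/2$.

Consequently, under Bernoulli sampling with bounded $\sigma$ and $n_2\ll N\ll\sqrt{n_1n_2}$, the hidden row space is consistently estimable with the covariate and not without it. This happens although the hidden factors have mean zero at every covariate level.

## 6. Concluding Remarks

A covariate that is orthogonal to the hidden factors can still reveal their loadings, through its effect on their spread and shape. We have determined when this generically replaces joint observation and how many observations it takes.

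The assumptions matter. The noise law must not depend on the covariate. If the factors are independent of the covariate, all contrasts vanish. If every $G_l$ is symmetric, as in the Gaussian case, the sign of an individual loading cannot be identified. Theorem 5 uses the fact that the noise laws are unknown. One entry also cannot determine a row's own $r$ factors: what we recover is the row space and the completion rule.

The constants in Theorem 2 may be very large, and we report no numerical study. Whether the factor two in Theorem 1 can be removed for all $(r,m)$ remains open.

## Appendix: Technical Details

We use the following standard facts about complex varieties (see Shafarevich 2013). Here “generic” means on a dense Zariski-open set.

- **(F1)** Images of constructible sets are constructible. A dense constructible subset of an irreducible variety contains a dense open set.
- **(F2)** For a dominant morphism $\mathcal X\to\mathcal Y$ of irreducible varieties, every component of a generic fiber has dimension $\dim\mathcal X-\dim\mathcal Y$.
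- **(F3)** A generically injective morphism is birational onto the closure of its image.
- **(F4)** Forms of positive degree with no common nonzero zero define a finite map. A finite birational map $\mathbb C^r\to\mathcal S$ is the normalization of $\mathcal S$, and every dominant morphism $\mathbb C^r\to\mathcal S$ factors through it.

We also use that evaluation at $p$ generic points has rank $\min(p,\dim E)$ on any fixed finite-dimensional space $E$ of rational functions. This follows by choosing the points one at a time.

### A.1. A Uniqueness Lemma

Fix $K\ge3$ with $s=m(K-1)>r$. List the contrasts of orders $2,\dots,K$ as $f=(f_1,\dots,f_s)$, with degrees $d_1\le\dots\le d_s$.

**Lemma 1.** Let $p\ge D_K$. Suppose $\{1,\dots,r\}$ is split into consecutive nonempty intervals $I_{r+1},\dots,I_{s'}$, where $s'\le s$ and $|I_{r+1}|\ge2$, such that

$$
D_{d_b}+\sum_{a\in I_b}(D_{d_a}-r)\le p\qquad(r<b\le s'). \tag{6}
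$$

Let $n_2>p$. Then, for generic complex $(f,V)$, every $(f',V')$ with $f'(v_j')=f(v_j)$ for all $j$ satisfies $f'=f\circ T$ and $v_j=Tv_j'$ for some invertible $T$.

*Proof.* **Step 1: the image determines the forms.** Since $s>r$, a generic $f$ has no common nonzero zero.

Fix $v\ne0$. For $w\notin\mathbb Cv$, the equation $f(w)=f(v)$ imposes $s$ independent linear conditions on $f$. As $w$ has only $r<s$ parameters, a generic $f$ admits no such $w$. If $w=tv$, a quadratic and a cubic component that do not vanish at $v$ give $t^2=t^3=1$, so $t=1$. By (F1), for generic $(f,v)$, the point $v$ is the only preimage of $f(v)$.

By (F3) and (F4), a generic $f$ is therefore the normalization of the $r$-dimensional variety $\mathcal S=f(\mathbb C^r)$. Let $g$ be a tuple of forms of the same degrees whose image has closure $\mathcal S$. Then $g=f\circ\phi$ for a dominant polynomial map $\phi$.

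Homogeneity gives $f(\phi(tw))=f(t\phi(w))$. Generic injectivity then gives $\phi(tw)=t\phi(w)$ for generic $(t,w)$, and hence identically. So $\phi$ is linear and invertible.

**Step 2: local uniqueness with $p$ points.** Let $\Phi(f,v_1,\dots,v_p)=(f(v_j))_{j\le p}$. We exhibit a point at which the kernel of its differential has dimension at most $r^2$. Take

$$
f_a(w)=w_a^{d_a}\quad(a\le r),\qquad
f_b(w)=\ell_b(w)^{d_b},\quad \ell_b(w)=\sum_{a\le\max I_b}w_a\quad(r<b\le s').
$$

Choose the remaining forms arbitrarily and the points generically. A kernel vector $(\dot f,\dot V)$ satisfies

$$
\dot f_a(v_j)+\nabla f_a(v_j)^\top\dot v_j=0\qquad(a\le s,\ j\le p). \tag{7}
$$

For $a\le r$, this says $\dot v_{ja}=h_a(v_j)$, where $h_a=-\dot f_a/(d_aw_a^{d_a-1})$. We show, one interval at a time, that each $h_a$ is a linear form.

Suppose this is known for the intervals before $I_b$. By (7), the rational function

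$$
\dot f_b+d_b\,\ell_b^{d_b-1}\sum_{a\le\max I_b}h_a \tag{8}
$$

vanishes at all $p$ points. It belongs to the fixed space

$$
\mathcal H_{d_b}+\sum_{a\in I_b}\ell_b^{d_b-1}w_a^{1-d_a}\mathcal H_{d_a}.
$$

Each summand indexed by $a$ shares the $r$-dimensional subspace $\ell_b^{d_b-1}\mathcal H_1$ with $\mathcal H_{d_b}$. By (6), the whole space has dimension at most $p$. Hence (8) vanishes identically.

In (8), only the term containing $h_a$ can have a pole along $w_a=0$. Since $\ell_b$ involves at least two variables, $w_a$ does not divide it. Thus $h_a$ has no pole. Being homogeneous of degree one, it is linear.

It follows that $\dot v_j=Tv_j$ for a single $r\times r$ matrix $T$. Since $p\ge D_K$, equation (7) then determines $\dot f$. The kernel has dimension at most $r^2$.

**Step 3: finitely many competitors.** The group $GL_r$ acts on each fiber of $\Phi$ by $(f,(v_j))\mapsto(f\circ T,(T^{-1}v_j))$. An orbit has dimension $r^2$ when the points span $\mathbb C^r$. By Step 2 and (F2), every component of a generic fiber has dimension exactly $r^2$.

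Apply (F2) also to the components of the proper subvariety on which the points do not span. That subvariety meets a generic fiber in dimension less than $r^2$. Each component of the fiber therefore contains a spanning configuration. The component is invariant because $GL_r$ is connected, so it is the closure of that configuration's orbit. Zariski and Euclidean closures agree for orbits.

Thus, for generic $(f,v_1,\dots,v_p)$, there are finitely many tuples $g^{(1)},\dots,g^{(q)}$ such that every competing $f'$ is a limit of tuples $g^{(i)}\circ T_n$, for some $i$. In particular, $f'(\mathbb C^r)$ lies in the closure $\mathcal S_i$ of $g^{(i)}(\mathbb C^r)$.

**Step 4: one more point.** The passage from finitely many solutions to one by an extra generic measurement is a standard device; compare Breiding et al. (2023).

Each $\mathcal S_i$ is irreducible of dimension at most $r$. For generic $v_{p+1}$, the point $f(v_{p+1})$ therefore lies in $\mathcal S_i$ only if $\mathcal S_i=\mathcal S$. By Step 1, a competitor that also matches this point has the form $f'=\lim f\circ T_n$.

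Since $f$ has no common nonzero zero, $\max_a|f_a(w)|^{1/d_a}\ge c|w|$ for some $c>0$. Hence the $T_n$ are bounded, and $f'=f\circ T$ for some $T$. Generically, every $v_j$ is the only preimage of $f(v_j)$, so $Tv_j'=v_j$ for all $j\le n_2$. The $v_j$ span, so $T$ is invertible.

The set of $(f,V)$ for which the conclusion holds is thus dense. It is also constructible, and (F1) completes the proof. ∎

The exceptional set lies in the zero set of a nonzero complex polynomial. Taking its real or imaginary part gives generic identification for real models, through (2).

### A.2. Sufficiency in Theorem 1, Proposition 1 and Corollary 1

*Theorem 1(a).* Let $K$ be the largest order with $D_K<L$, so $K\ge3$. By (3),

$$
\sum_{a\le s}(L-D_{d_a})\ge r(L-r).
$$

Each summand is less than $L-r$, so $s>r$. Rearranging gives

$$
\sum_{b>r}(L-D_{d_b})\ge\sum_{a\le r}(D_{d_a}-r). \tag{9}
$$

Regard each $a\le r$ as an item of size $D_{d_a}-r$, and each $b>r$ as a bin of capacity $L-D_{d_b}$. Fill the bins in order with consecutive items. Close a bin once its load reaches its capacity, except that the first bin must receive at least two items. By (9), all items are placed.

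Unless the exception is used, a bin exceeds its capacity by less than one item. The left side of (6) is then at most $2L-1$.

If the exception is used, the first bin holds just items 1 and 2. For $m\ge2$, their total size is $r(r-1)\le D_3<L$. For $m=1$, we have $K\ge4$, and their total size is $D_2+D_3-2r\le D_4<L$. So (6) again holds with $p=2L-1$. Apply Lemma 1.

*Theorem 1(c), sufficiency.* Take $K=3$ and $p=D_3$. The first $r+4$ forms are quadratic. Split $\{1,\dots,r\}$ into at most four intervals of size at most $\lceil r/4\rceil$, the first having exactly that size. For $r\ge5$, we have $2\le\lceil r/4\rceil\le(r+1)/3$. The left side of (6) is therefore at most

$$
D_2+\frac{r+1}{3}\binom r2=D_3.
$$

Lemma 1 applies. Necessity follows from part (b), since $L>D_3$.

*Theorem 1(d).* Take $K=r+2$ and one interval. Then (6) holds with

$$
p=\sum_{k=2}^{r+2}D_k-r^2=\binom{2r+2}{r}-r^2-r-1.
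$$

This proves sufficiency and, by part (b), gives $L\le p+1$.

For a lower bound, the proof of (a) shows that the largest $K$ with $D_K<L$ is at least $r+2$. If it equals $r+2$, then (9) gives $L\ge p$. Otherwise,

$$
L>D_{r+3}=\frac{r}{r+3}\binom{2r+2}{r}.
$$

The stated limit follows.

*Proposition 1.* We have $m(k_1-1)>r$, so Lemma 1 applies with $K=k_1$, one interval and $p=p_0$. Its conclusion is invariant under $GL_r$. It therefore holds generically on the affine space where the first $r$ rows of $V$ form the identity.

On that space, $(f,V)\mapsto z$ is generically injective. By (F3), the entries of $V$ are rational functions of $z$. Clearing denominators gives (4). Taking real or imaginary parts makes the coefficients real while keeping the scalar factor nonzero.

*Corollary 1.* The rule in (a) depends only on $\beta_0$ and $\mathcal C(V)$, and generically $V_S$ has rank $r$.

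For (b), fix a basis of $\mathcal C(V)$. The cell variances are $v_j^\top\Sigma_lv_j+\tau^2$, where $\Sigma_l$ is the covariance of $G_l$ and $\tau^2$ is the noise variance. By Theorem 1(b), $n_2>D_3\ge D_2+1$. Evaluation at generic loadings is thus injective on $\mathcal H_2\oplus\mathcal H_0$. This identifies $\Sigma_l$ and $\tau^2$, and hence $V\Sigma_lV^\top+\tau^2I$. ∎

### A.3. Proof of Theorem 1(b)

Write $p=n_2$ and $\mathcal C_k(V)=\{(g(v_j))_{j\le p}:g\in\mathcal H_k\}$. For $\Delta\in C_c^\infty(\mathbb R^r)$ and $v\ne0$, let $\pi_v\Delta$ be the density of the image of $\Delta(u)\,du$ under $u\mapsto u^\top v$.

Any finite list of moments is attained by some signed $\Delta\in C_c^\infty$. Indeed, one can take a bump function times a polynomial and solve the resulting positive definite linear system.

The next lemma is a finite-direction version of the classical moment conditions of tomography.

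**Lemma 2.** Let $v_1,\dots,v_p$ be pairwise linearly independent, and let $h_j\in C_c^\infty(\mathbb R)$. Suppose $(\int t^kh_j(t)\,dt)_j\in\mathcal C_k(V)$ for $0\le k\le p-2$. Then some $\Delta\in C_c^\infty(\mathbb R^r)$ has $\pi_{v_j}\Delta=h_j$ for every $j$.

*Proof.* By subtracting the projections of a function with suitable moments, we may assume that all the listed moments vanish. Then $h_j=g_j^{(p-1)}$ for some $g_j\in C_c^\infty(\mathbb R)$.

Choose $\Lambda_j\in C_c^\infty(\mathbb R^r)$ with $\pi_{v_j}\Lambda_j=g_j$. For $i\ne j$, choose $y_{ji}$ with $y_{ji}^\top v_i=0$ and $y_{ji}^\top v_j=1$. Directional derivatives satisfy $\pi_v(\partial_y\Lambda)=(y^\top v)(\pi_v\Lambda)'$. Therefore

$$
\Delta=\sum_j\Big(\prod_{i\ne j}\partial_{y_{ji}}\Big)\Lambda_j
$$

has the required projections. ∎

Let $r<p<L$. Fix any $K\ge p$, and take generic real loadings $V$ and contrasts of orders at most $K$. It suffices to construct an unidentified model with these loadings and contrasts.

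We first find $V'$, with pairwise independent rows and $\mathcal C(V')\ne\mathcal C(V)$, such that

$$
(f_{lk}(v_j))_j\in\mathcal C_k(V')\qquad(1\le l\le m,\ 2\le k\le K). \tag{10}
$$

If $p\le D_3$, change the sign of the last row of $V$. This preserves $\mathcal C_2$, and $\mathcal C_k(V')=\mathbb R^p$ for $3\le k\le K$.

If $D_3<p<L$, hold the first $r$ rows fixed. Consider the map from the other rows, together with the contrasts having $D_k<p$, to the values of those contrasts. Since the inequality in (3) fails, its domain has larger dimension than its target. At a generic point its rank is locally constant, so its real fiber is a manifold of positive dimension.

Take a different nearby point of this fiber. Its loading matrix $V'$ differs from $V$, because the loadings and the values determine these contrasts. This gives (10) when $D_k<p$. For the other orders, $\mathcal C_k(V')=\mathbb R^p$ by continuity.

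In both cases $V'\ne V$, while their first $r$ rows agree and are independent. Their column spaces therefore differ.

Now choose $\Delta_l\in C_c^\infty(\mathbb R^r)$ with vanishing moments of orders zero and one, and with

$$
\int(u^\top w)^k\Delta_l(u)\,du=f_{lk}(w)\qquad(2\le k\le K).
$$

By (10) and Lemma 2, there are $\Delta_l'$ with $\pi_{v_j'}\Delta_l'=\pi_{v_j}\Delta_l$ for all $j$. Define the nonnegative functions

$$
\mu_0=1_{\{|u|\le1\}}+\sum_l|\Delta_l|,\qquad \mu_l=\mu_0+\Delta_l.
$$

Let $G_l$ be the centered compound Poisson law with Lévy density $\mu_l$. Its cumulants of order at least two are the moments of $\mu_l$, so the contrasts are the prescribed ones. Define $\mu_l'$ and $G_l'$ in the same way from $\Delta_l'$.

Let $F_j$ be the law of $u^\top v_j'$ under $G_0'$, and let $F_j'$ be the law of $u^\top v_j$ under $G_0$. Set $\beta_0=0$ and $\Delta_0=0$. In both models, cell $(l,j)$ is centered compound Poisson with Lévy density

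$$
\pi_{v_j}\mu_0+\pi_{v_j'}\mu_0'+\pi_{v_j}\Delta_l.
$$

All cell laws agree, while the row spaces differ. ∎

### A.4. Proofs of Theorems 2 and 3

Suppose a cell law has centered $2k$th moment at most $b^{2k}$, where $k\ge2$. Then

$$
\mathrm E(\hat\kappa_k-\kappa_k)^2\le C_kb^{2k}/\nu. \tag{11}
$$

To see this, condition on the covariates and the sampling indicators. By C1–C2, the cell contains $n$ iid observations from its law. We may center them, since these cumulants are shift invariant.

The sample cumulant is a fixed linear combination of products of sample moments whose orders sum to $k$. For $n\ge1$, the sample moment of order $q\le k$ has $L^{2k/q}$ norm at most $b^q$. By the Marcinkiewicz–Zygmund inequality, its error in that norm is at most $C_kb^qn^{-1/2}$.

Telescoping each product and applying Hölder's inequality gives conditional mean squared error at most $C_kb^{2k}/(n+1)$. This also holds for $n=0$. Since $n$ is binomial with mean at least $\nu$, we have $\mathrm E(n+1)^{-1}\le1/\nu$, which proves (11).

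*Proof of Theorem 2.* Under C3, every $z^{(j)}$ lies in a fixed compact set on which $|\gamma|\ge1/M$. The map $\Gamma/\gamma$ has bounded derivative within a fixed distance of that set. Beyond that distance, the projected estimate has error at most $2M$. Hence, for $j>p_0$,

$$
|\hat v_j-v_j|\le\min\{2M,\ C|\hat z^{(j)}-z^{(j)}|\}.
$$

The same bound holds for $j\le p_0$ with $z^{(p_0+1)}$. Apply (11) with $b=2M\sigma$. ∎

*Proof of Theorem 3.* Write $p=n_2$ and $[g]=(g(v_j))_j$. Symbols without hats denote population versions.

We record three consequences of C4. First, $|g(v_j)|\le\|g\|$ for every form $g$. Second, C4(c) also holds for cubics, by multiplying them by $w_1^2$. Together with C4(b), this shows that $Z_3$ has range $\mathcal C_3(V)$ and

$$
\sigma_{D_3}(Z_3)\ge\sqrt p/M^2,\qquad \max_{i,j}|P_{ij}|\le M^2/p. \tag{12}
$$

Third, applying C4(b) to the forms $w_b^2$ shows that each row of $Z_2$ has norm at least $M^{-4}$. These norms are also at most $M^3$. Thus $M^{-4}\le t_j\le M^3$, and the rows of $S$ have unit length.

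For $y=\mathrm{diag}(t)c$, we have

$$
y^\top(I-H)y=\|(I-P)\,\mathrm{diag}(c)Z_2\|_F^2=:\eta^2. \tag{13}
$$

This vanishes for $c\in\mathcal C(V)$. We next show that it controls the distance from $c$ to $\mathcal C(V)$.

By C4(b), for each $b\le r$ there is a cubic $g_b$ with $|c\circ[w_b^2]-[g_b]|\le M\eta$. Eliminating $c$ and using C4(c) gives

$$
\|w_1^2g_b-w_b^2g_1\|\le2M^2\eta/\sqrt p. \tag{14}
$$

Write $g_1=w_1^2\ell+\rho$, where $\ell$ is linear and no monomial of $\rho$ is divisible by $w_1^2$. In (14) with $b=2$, the monomials of $w_2^2\rho$ cannot cancel. So $\|\rho\|\le2M^2\eta/\sqrt p$, and (14) then yields

$$
\|g_b-w_b^2\ell\|\le4M^2\eta/\sqrt p\qquad(b\le r).
$$

It follows that $|(c-[\ell])\circ[w_b^2]|\le5M^2\eta$. Summing over $b$ and using $|v_j|\ge1/M$ gives $|c-[\ell]|\le5M^5\eta$.

Thus $I-H$ has kernel $\mathrm{diag}(t)\mathcal C(V)$, which has dimension $r$ by C4(c). Its other eigenvalues are at least $(25M^{16})^{-1}$.

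Now put

$$
\delta^2=p^{-1}\big(\|\hat Z_2-Z_2\|_F^2+\|\hat Z_3-Z_3\|_F^2\big).
$$

Optimality of the truncated SVD gives $\|(I-\hat P)Z_3\|_F\le2\sqrt p\,\delta$. By (12), $\|\hat P-P\|_F\le3M^2\delta$. Also $|\hat t-t|\le\sqrt p\,\delta$ and $\|\hat S-S\|_F\le2M^4\sqrt p\,\delta$. The rows of $\hat S$ have norm at most one, so

$$
\|\hat H-H\|_F\le\|\hat P-P\|_F+\frac{M^2}{p}\|\hat S\hat S^\top-SS^\top\|_F\le7M^6\delta.
$$

The Davis–Kahan theorem, in the form of Yu, Wang, and Samworth (2015, Theorem 2), bounds the Frobenius sine distance between the leading eigenspaces by $2\|\hat H-H\|_F$ divided by the population eigengap. Therefore

$$
\|(I-\hat E\hat E^\top)\,\mathrm{diag}(t)V\|_F\le M^C\sqrt p\,\delta.
$$

Replacing $t$ by $\hat t$ adds at most $\sqrt p\,\delta$. Multiplying on the left by $\mathrm{diag}(\hat t)^{-1}$ costs at most a factor $M^4$. Hence $d(\hat V^{\rm SP},V)\le M^C\delta$, after enlarging $C$. Finally, (11) gives $\mathrm E\delta^2\le M^C/\nu$. ∎

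### A.5. Proofs of Theorems 4 and 5

Fix generic real contrasts up to order $k_1$, and generic first $p_0$ loadings normalized as in C3. As a function of one further loading $w$, the scalar factor in (4) is then a nonzero polynomial $Q(w)$.

Realize these contrasts as in A.3. By Carathéodory's theorem, we may replace each $G_l$ by a finitely supported law with the same moments up to order $k_1$. Set $\beta_0=0$. All these choices depend only on $(r,m)$.

**Two kinds of pairs.** The contrasts of order below $k_0$ number $m(k_0-2)<r$. Choose $w$ with $Q(w)\ne0$ at which their Jacobian has maximal rank. Their level set through $w$ is locally a manifold of positive dimension. For every small $\delta>0$, it contains a point $w'$ with $|w-w'|=\delta$ and $|Q(w')|\ge|Q(w)|/2$.

There is also a fixed pair $w\ne w'$, with $Q(w)Q(w')\ne0$, on which all contrasts of order below $k_1$ agree. If $m>r$, these contrasts are quadratic, so take a generic $w$ and $w'=-w$.

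If $m\le r$, there are at most $r$ such contrasts. Add generic linear forms to obtain a map $g:\mathbb C^r\to\mathbb C^r$ whose components have no common nonzero zero. For generic real $w$, the value $g(w)$ is regular and lies outside $g(\{Q=0\})$.

By Bézout's theorem, the size of this fiber is the product of the degrees, which is even because one form is quadratic. Nonreal points occur in conjugate pairs. Hence the fiber contains a second real point $w'$.

**A divergence bound.** Take either kind of pair. Put $\delta=|w-w'|$, and let $k$ be $k_0$ or $k_1$ accordingly. Let $u_0\sim G_0$ and $\xi\sim N(0,1)$ be independent. For each $j>p_0$, toss an independent fair coin to choose between

$$
v_j=w,\quad \epsilon_{ij}\overset d=u_0^\top w'+\sigma\xi,
\qquad\text{and}\qquad
v_j=w',\quad \epsilon_{ij}\overset d=u_0^\top w+\sigma\xi. \tag{15}
$$

Give the first $p_0$ columns $N(0,\sigma^2)$ noise. All these models satisfy C3 when $M$ is large enough.

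At level $l$, the two cell laws are those of $W+\sigma\xi$ and $W'+\sigma\xi$, where

$$
W=u^\top w+u_0^\top w',\qquad W'=u^\top w'+u_0^\top w,
$$

and $u\sim G_l$ is independent of $u_0$. Both variables have mean zero. Their cumulants of order $q\ge2$ differ by $f_{lq}(w)-f_{lq}(w')$, with $f_{0q}=0$. Their moments therefore agree below order $k$.

For a constant $b$, we have $|W|,|W'|\le b$ and $|W-W'|\le b\delta$. Thus $|\mathrm EW^q-\mathrm EW'^q|\le qb^q\delta$.

We use the Hermite expansion, as in Cai and Low (2011). Relative to $N(0,\sigma^2)$, the density of $W+\sigma\xi$ is

$$
\sum_{q\ge0}\frac{\mathrm EW^q}{q!\,\sigma^q}\,\mathrm{He}_q(y/\sigma),
$$

and likewise for $W'$. By Jensen's inequality, both relative densities are at least $e^{-b^2/2}$. Orthogonality of the Hermite polynomials gives

$$
\mathrm{KL}\le\chi^2\le e^{b^2/2}\sum_{q\ge k}\frac{q^2b^{2q}\delta^2}{q!\,\sigma^{2q}}\le\frac{C\delta^2}{\sigma^{2k}}. \tag{16}
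$$

*Proof of Theorem 4.* In the single-entry design, different columns have independent data given the design. The coins therefore remain independent a posteriori. Let $q_j$ be their posterior probabilities.

For any estimator, let $\Pi$ project onto its column space, so that $\mathrm{tr}\,\Pi\le r$. Keeping only the posterior variance,

$$
\mathrm E\{\|(I-\Pi)V\|_F^2\mid\text{data}\}
\ge\delta^2\sum_{j>p_0}(1-\Pi_{jj})q_j(1-q_j)
\ge\delta^2\Big\{\sum_{j>p_0}q_j(1-q_j)-\frac r4\Big\}. \tag{17}
$$

Let $P_j$ and $P_j'$ be the two joint laws of the design and the data in column $j$. The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) gives

$$
\mathrm E\,q_j(1-q_j)\ge\frac14\int\min(dP_j,dP_j')\ge\frac18e^{-\mathrm{KL}(P_j,P_j')}.
$$

Each column has expected count $N/n_2$. By (16) and (17),

$$
\mathcal R\ge\delta^2\left\{\frac{n_2-p_0}{8n_2}\exp\Big(-\frac{CN\delta^2}{n_2\sigma^{2k}}\Big)-\frac r{4n_2}\right\}.
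$$

For the first bound, take $k=k_0$ and $\delta^2=c\min(1,\sigma^{2k_0}n_2/N)$ with $c$ small. For the second, take the fixed pair with $k=k_1$. ∎

*Proof of Theorem 5.* Use (15) with the fixed pair, but now draw $u_0$ from $\bar G=(m+1)^{-1}\sum_lG_l$. When the covariate is withheld, $u$ also has law $\bar G$. Hence $W$ and $W'$ have the same law.

Call a column *isolated* if none of its observed entries shares a row with another observed entry. Given the sampling indicators, the data do not depend on the coins of the isolated columns. Reveal all the other coins to the estimator. Then (17) applies, with $q_j=1/2$ for each isolated column $j>p_0$.

In the single-entry design, every column is isolated. In the Bernoulli design with sampling probability $\theta$, a column fails to be isolated with probability at most

$$
n_1n_2\theta^2=N^2/(n_1n_2)\le1/4.
$$

In both cases,

$$
\mathcal R^{\rm no}\ge\delta^2\Big\{\frac{3(n_2-p_0)}{16n_2}-\frac r{4n_2}\Big\},
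$$

which is bounded away from zero for large $n_2$. ∎

## References

Agarwal, A., Choi, J., and Yuan, M. (2026), “Flexible Matrix Estimation with Side Information,” arXiv:2603.24833.

Ahfock, D., Pyne, S., and McLachlan, G. J. (2021), “Data Fusion Using Factor Analysis and Low-Rank Matrix Completion,” *Statistics and Computing*, 31.

Bandeira, A. S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A., and Wein, A. S. (2023), “Estimation Under Group Actions: Recovering Orbits From Invariants,” *Applied and Computational Harmonic Analysis*, 66, 236–319.

Basu, S., and Bresler, Y. (2000), “Uniqueness of Tomography With Unknown View Angles,” *IEEE Transactions on Image Processing*, 9, 1094–1106.

Breiding, P., Gesmundo, F., Michałek, M., and Vannieuwenhoven, N. (2023), “Algebraic Compressed Sensing,” *Applied and Computational Harmonic Analysis*, 65, 374–406.

Cai, T. T., and Low, M. G. (2011), “Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional,” *The Annals of Statistics*, 39, 1012–1041.

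Cao, S., Liang, P., and Valiant, G. (2023), “One-Sided Matrix Completion From Two Observations per Row,” arXiv:2306.04049.

Carneiro, P., Hansen, K. T., and Heckman, J. J. (2003), “Estimating Distributions of Treatment Effects With an Application to the Returns to Schooling and Measurement of the Effects of Uncertainty on College Choice,” *International Economic Review*, 44, 361–422.

Couvreur, A., Márquez-Corbella, I., and Pellikaan, R. (2017), “Cryptanalysis of McEliece Cryptosystem Based on Algebraic Geometry Codes and Their Subcodes,” *IEEE Transactions on Information Theory*, 63, 5404–5418.

Ledermann, W. (1937), “On the Rank of the Reduced Correlational Matrix in Multiple-Factor Analysis,” *Psychometrika*, 2, 85–93.

Ma, S., Niu, P.-Y., Zhang, Y., and Zhu, Y. (2025), “Statistical Inference for Noisy Matrix Completion Incorporating Auxiliary Information,” *Journal of the American Statistical Association*, 120.

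Mao, X., Chen, S. X., and Wong, R. K. W. (2019), “Matrix Completion With Covariate Information,” *Journal of the American Statistical Association*, 114, 198–210.

Rigobon, R. (2003), “Identification Through Heteroskedasticity,” *The Review of Economics and Statistics*, 85, 777–792.

Rubin, D. B. (1986), “Statistical Matching Using File Concatenation With Adjusted Weights and Multiple Imputations,” *Journal of Business & Economic Statistics*, 4, 87–94.

Shafarevich, I. R. (2013), *Basic Algebraic Geometry 1* (3rd ed.), Springer.

Stephan, L., and Zhu, Y. (2024), “A Non-Backtracking Method for Long Matrix and Tensor Completion,” in *Proceedings of the Conference on Learning Theory*.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Xu, M., Jin, R., and Zhou, Z.-H. (2013), “Speedup Matrix Completion With Side Information: Application to Multi-Label Learning,” *Advances in Neural Information Processing Systems*, 26, 2301–2309.

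Yu, Y., Wang, T., and Samworth, R. J. (2015), “A Useful Variant of the Davis–Kahan Theorem for Statisticians,” *Biometrika*, 102, 315–323.

Zhang, H. R., Zhang, Z., Nguyen, H. L., and Lan, G. (2026), “One-Sided Matrix Completion From Ultra-Sparse Samples,” arXiv:2601.12213.
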